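# Approximation Guarantees for Joint Caching and Recommendation with Unknown List Lengths

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge cache can serve a request with a related content if the user accepts it from a list of recommendations. Algorithms for this "soft cache hits" setup take the length of the list as an input, although it is often decided after the cache has been filled. We ask how much is lost by using one placement for all lengths. We consider femto-caching networks with $D$ known classes of users, where each class sees an unknown number of recommendations between $1$ and $N$, with $N\ge 9$, and each cache can hold at least $N$ contents. We show that the worst-case factor lost against an optimum that knows the lengths is $\Theta(\min\{\sqrt N,\ D\ln N/\ln(D\ln N)\})$. We also find the leading constant in three regimes. As $N$ grows, the factor is asymptotic to $\ln N/\ln\ln N$ for one class, to $LD$ when $D^{L+1}\ll N\ll D^{L+2}$ for a fixed integer $L\geq1$, and to $\sqrt N/2$ when each user has her own length. Deterministic polynomial algorithms attain these values, and the lower bounds hold even with randomization and unlimited computation.**

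## I. Introduction

An edge cache stores a small part of a large catalogue, so many requests cannot be served locally. In the *soft cache hits* model [2], the user is then offered related contents that are cached. Costantini, Spyropoulos, Giannakas and Sermpezis [1] added the constraint that only $N$ such contents can be shown. For a given $N$, they obtained a $(1-1/e)$-approximation for one cache and a $1/2$-approximation for a femto-caching network [3]. Since their objective is monotone submodular, the algorithm of [4] raises the latter to $1-1/e$. Related models, such as [5], [6], also take the list length or the click probability of each position as given.

The right placement depends strongly on this length. A user who sees one recommendation needs one good substitute for each of many requests. A user who scrolls through a long list may be better served by many substitutes for a few requests. The operator, however, fills the cache in advance, and the length depends on the device, the interface and the user's patience. This raises a question that, to our knowledge, has not been studied: *is there one placement that is good for all list lengths at once?*

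The closest results come from committee elections. With one cache and small, equal utilities, the hit ratio becomes a score of the kind studied in [7]. Lackner and Skowron [8] compare voting rules with two such scores, which correspond to all users seeing one item and all users seeing the whole cache. For committees of size $C$, they show that Proportional Approval Voting (PAV) loses factors of at most $2$ and $\sqrt C+2$, respectively. Other proportional rules achieve a fraction $2/\sqrt C-2/C$ of the second optimum [9], [10], and [10] also improves the guarantee for PAV. These results concern two fixed objectives. We need a guarantee for every combination of lengths, for arbitrary utilities and overlapping caches, that does not deteriorate with the cache size. Simultaneous guarantees of this general type are known for several minimization problems [14], [15].

We divide the users into $D$ known classes (for example, device types), each with an unknown list length of at most $N$. We write $\rho(N,D)$ for the worst-case factor that must be lost, assuming $N\ge9$ and cache capacity at least $N$. Our contributions are the following:

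- We show that local search on an objective that weights position $j$ by $1/j$ loses at most $\sqrt N/2+3+\varepsilon$, even if every user has her own length. The algorithm does not use $N$. For $D\ge\sqrt N$, no algorithm can guarantee less than $\sqrt N/2$.
- We give a second algorithm for fewer classes, with a matching lower bound. For one class, $\rho(N,1)\sim\ln N/\ln\ln N$. In contrast, solving the problem of [1] exactly for any fixed guess of the length loses at least $\sqrt N$ in the worst case.
- We determine the order of $\rho(N,D)$ for all $D$, and show that it grows in steps: $\rho(N,D)\sim LD$ when $D^{L+1}\ll N\ll D^{L+2}$, for each fixed integer $L\geq1$.

## II. Problem Setup

We use the model of [1], except that the list lengths are unknown when the caches are filled.

### A. Network and Caching Model

There are $M$ caches, a set of users, and a catalogue of $K$ contents of equal size. We set $q_{im}=1$ if user $i$ can reach cache $m$, and $q_{im}=0$ otherwise. A *placement* $X$ is a set of (content, cache) pairs with at most $C$ pairs per cache. It gives user $i$ access to the contents

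$$S_i(X)=\{n:\ (n,m)\in X\text{ and }q_{im}=1\text{ for some }m\}.$$

### B. Content Model

User $i$ requests content $k$ with weight $p^i_k\ge0$. If she is offered content $n$, she accepts it with probability $u^i_{kn}\in[0,1]$, called its *utility*, independently of other offers. We have $u^i_{kk}=1$, which accounts for direct hits.

### C. Content Access Model with Unknown List Lengths

Fix a request $(i,k)$ and write $u_n=u^i_{kn}$. Let $a_1\ge a_2\ge\cdots$ be the utilities of an accessible set $S$, padded with zeros. The best list of length $j$ consists of the $j$ contents of highest utility [1, Lemma 2]. Its hit probability is

$$f_j(S)=1-\prod_{t=1}^{j}(1-a_t).$$

We write $f^{ik}_j$ when the request must be specified. Sorting by utility is optimal for all lengths at once, so only the placement suffers from the uncertainty.

The users are partitioned into at most $D$ known classes. A *profile* $\nu$ gives each user a length $\nu_i\in\{1,\dots,N\}$, equal within each class. We assume throughout that

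$$9\le N\le C\le K.$$

**TABLE I. Important Notation**

| Symbol | Meaning |
|---|---|
| $M$, $C$, $K$ | Number of caches, cache capacity, catalogue size |
| $N$, $D$ | Upper bounds on the list length and on the number of classes |
| $\nu_i$ | List length of user $i$ |
| $S_i(X)$ | Contents that user $i$ reaches under placement $X$ |
| $f_j(S)$ | Hit probability of one request with a list of length $j$ |
| $S+n$, $S-n$ | $S\cup\{n\}$, $S\setminus\{n\}$ |
| $\phi(n\mid S)$ | Marginal gain $\phi(S+n)-\phi(S)$ of a set function $\phi$ |

## III. Problem Formulation and Algorithms

### A. One Placement for All Profiles

The hit ratio under profile $\nu$ and its optimum are

$$F_\nu(X)=\sum_{i,k}p^i_k\,f^{ik}_{\nu_i}(S_i(X)),\qquad \mathrm{OPT}_\nu=\max_XF_\nu(X).$$

We write $F_j$ when all lengths equal $j$.

**Optimization Problem 1** (Joint Caching and Recommendation with Unknown List Lengths)**.**

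$$\underset{X}{\text{minimize}}\quad \operatorname{loss}(X)=\max_\nu\frac{\mathrm{OPT}_\nu}{F_\nu(X)},$$

*where $X$ ranges over placements, $\nu$ ranges over profiles, and $0/0=1$.*

We define $\rho(N,D)$ as the supremum of the optimal loss over all instances.

We begin with some properties of a single request. Let $f_0=0$ and

$$P_j=\prod_{t<j}(1-a_t),\qquad d_j=P_ja_j=f_j(S)-f_{j-1}(S).$$

Since $d_1\ge d_2\ge\cdots\ge0$, we have $jd_j\le f_j(S)\le jf_1(S)$. The first lemma is from [1], and we include its short proof.

**Lemma 1.** *For $n\notin S$, $f_j(n\mid S)=P_j\,(u_n-a_j)^+$. The function $f_j$ is monotone submodular.*

*Proof.* The value changes only if $u_n>a_j$, and then $u_n$ replaces $a_j$ in the product. As $S$ grows, $P_j$ cannot increase and $a_j$ cannot decrease. □

The next lemma is used by both of our algorithms. It shows that marginal gains computed for a short list bound the value of any other set for a longer list.

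**Lemma 2.** *For all sets $S,T$ and all $1\le j\le J$,*

$$f_J(T)\le f_j(S)+(J-j)\,d_j+\sum_{n\in T}f_j(n\mid S),\tag{1}$$

*where $d_j$ is computed from $S$. Consequently, for all $j,J\ge1$,*

$$f_J(T)\le\max\{1,J/j\}\,f_j(S)+\sum_{n\in T}f_j(n\mid S).\tag{2}$$

*Proof.* Let $S'$ be $S$ together with $J$ fictitious contents of utility $a_j$. The first $j$ sorted utilities of $S'$ are $a_1,\dots,a_j$, and those in positions $j,\dots,J$ all equal $a_j$. Hence $f_J(S')\le f_j(S)+(J-j)d_j$. For $n\in T\setminus S$, Lemma 1 gives

$$f_J(n\mid S')=P_j(1-a_j)^{J-j}(u_n-a_j)^+\le f_j(n\mid S).$$

By monotonicity and submodularity, $f_J(T)\le f_J(S')+\sum_{n\in T\setminus S}f_J(n\mid S')$. This proves (1).

For $j\le J$, (2) follows from (1) and $d_j\le f_j(S)/j$. For $j>J$, use $f_J(T)\le f_j(T)$ and apply (1) with both lengths equal to $j$. □

We transfer such inequalities to the network as follows.

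**Lemma 3.** *Let $\phi$ be monotone submodular on sets of contents, and let $\hat\phi(X)=\phi(S_i(X))$. Then $\hat\phi$ is monotone submodular. For placements $X,X^*$ and $S=S_i(X)$,*

$$\sum_{n\in S_i(X^*)}\phi(n\mid S)\le\sum_{v\in X^*}\hat\phi(v\mid X),\qquad 
\sum_{v\in X}\hat\phi(v\mid X-v)\le\sum_{n\in S}\phi(n\mid S-n).$$

*Proof.* The gain of a pair $v=(n,m)$ is $q_{im}\phi(n\mid S_i(X))$, which is nonnegative and nonincreasing in $X$. Every $n\in S_i(X^*)$ comes from at least one reachable pair of $X^*$, which gives the first inequality. Removing a pair changes $S$ only if it is the sole reachable copy of its content, which gives the second. □

### B. Harmonic Local Search for Individual Lengths

Our first algorithm plans for a fictitious user who reaches position $j$ of the list with probability $1/j$. Define

$$h(S)=\sum_{j\ge1}\frac{d_j}{j}=\sum_{j\ge1}\frac{f_j(S)}{j(j+1)},\qquad H(X)=\sum_{i,k}p^i_k\,h^{ik}(S_i(X)).\tag{3}$$

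By Lemmas 1 and 3, $H$ is monotone submodular. The first sum has at most $K$ nonzero terms, so $H$ is easy to evaluate and $H\le KF_1$.

The weights $1/j$ are those of PAV, for which local search was used in [12]. Searching on an auxiliary objective is also the approach of [13]. The following lemma extends the standard bound on the total removal cost in PAV [11] to soft hits.

**Lemma 4.** *For every set $S$, $\ \sum_{n\in S}h(n\mid S-n)\le f_1(S)$.*

*Proof.* Sort $S$ by decreasing utility and mark its $t$-th content independently with probability $a_t$. Let $\tau$ be the first marked position, or $\infty$ if there is none. Then $h(S)=\mathbb E[1/\tau]$. Use the same marks and order for each set $S-n$.

Fix the marks. If $\tau=\infty$, no removal changes $1/\tau$. If $\tau=1$, only removing the first content matters, and this lowers $1/\tau$ by at most $1$.

Suppose that $2\le\tau<\infty$. Removing the content in position $\tau$ lowers $1/\tau$ by at most $1/\tau$. Removing any of the $\tau-1$ earlier contents raises it by $1/(\tau(\tau-1))$, and later contents have no effect. The total decrease is therefore at most zero.

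Taking expectations, the sum is at most $\Pr[\tau=1]=f_1(S)$. □

**Lemma 5.** *Let $\beta=\sqrt N/2+1$. For all sets $S,T$ and all $1\le J\le N$,*

$$f_J(T)+\beta f_1(S)\le(\beta+2)f_J(S)+\beta\sum_{n\in T}h(n\mid S).$$

*Proof.* See Appendix A. □

**Algorithm 1** Harmonic Local Search

**Input:** network, weights, utilities, $\varepsilon\in(0,1]$

1. Set $\delta=\varepsilon/(MCK^2)$.
2. Find a pair $v_0$ maximizing $H(\{v_0\})$. Let $X$ be any placement that contains $v_0$ and fills every cache.
3. While some $v\in X$ and $v'\notin X$ at the same cache satisfy $H(X-v+v')>(1+\delta)H(X)$, replace $v$ by $v'$.
4. Return $X$.

**Theorem 1** (Guarantee for Individual Lengths)**.** *Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. For every $N$ with $9\le N\le C$ and every choice of lengths $\nu_i\le N$, its output satisfies*

$$\mathrm{OPT}_\nu\le\Big(\tfrac12\sqrt N+3+\varepsilon\Big)F_\nu(X).$$

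*Proof.* By submodularity, $H$ never exceeds $MC\cdot H(\{v_0\})$. There are therefore $O(\delta^{-1}\log(MC))$ swaps.

Let $X^*$ be optimal for $\nu$ and fill every cache. Within each cache, match the pairs $v'\in X^*\setminus X$ bijectively to the pairs $v\in X\setminus X^*$. Submodularity and the stopping rule give

$$H(v'\mid X)\le H(v'\mid X-v)\le H(v\mid X-v)+\delta H(X).$$

Pairs of $X^*\cap X$ have zero gain, and all removal costs are nonnegative. Summing and applying Lemmas 3 and 4 yields

$$\sum_{v'\in X^*}H(v'\mid X)\le F_1(X)+MC\delta H(X)\le(1+\varepsilon/K)F_1(X).\tag{4}$$

Apply Lemma 5 to each request, with $J=\nu_i$, $S=S_i(X)$ and $T=S_i(X^*)$, and sum with weights $p^i_k$. By Lemma 3 and (4),

$$\mathrm{OPT}_\nu+\beta F_1(X)\le(\beta+2)F_\nu(X)+\beta(1+\varepsilon/K)F_1(X).$$

The result follows because $\beta\le K$ and $F_1\le F_\nu$. □

### C. Sliced Greedy for Few Classes

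With few classes, we can reserve a slice of each cache for each class and each scale of list length. Working with geometric scales is standard in simultaneous optimization [14]. What matters here is that the scales can be far apart. By (2) and the next lemma, the loss from using a small slice and the loss from underestimating the length *add* rather than multiply.

For a monotone submodular $\Phi$ with $\Phi(\emptyset)=0$, let $\mathrm{Greedy}(\Phi,c)$ be the greedy algorithm of [1] with capacity $c\le C$. It repeatedly adds a new pair of largest gain among those whose cache holds fewer than $c$ contents, until every cache holds $c$.

**Lemma 6.** *If $Y=\mathrm{Greedy}(\Phi,c)$, then every placement $X^*$ of capacity $C$ satisfies*

$$\sum_{v\in X^*}\Phi(v\mid Y)\le\frac Cc\,\Phi(Y).$$

*Proof.* Let $G_m$ be the total gain of the $c$ steps that add to cache $m$, so that $\sum_mG_m=\Phi(Y)$. A pair $v\notin Y$ at cache $m$ was eligible in each of these steps. By submodularity, $\Phi(v\mid Y)\le G_m/c$. The placement $X^*$ has at most $C$ pairs at each cache. □

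Let $F^g_j$ be the part of $F_j$ contributed by the users of class $g$.

**Algorithm 2** Sliced Greedy

**Input:** network, weights, utilities, classes, $N$, an integer $1\le L\le N$

1. Set $A=DL$, $R=\lceil N^{1/(L+2)}\rceil$, $B=\lceil\sqrt{AR}\,\rceil$ and $Q=A+B$.
2. If $C<Q^2$, return the output of Algorithm 1 with $\varepsilon=1$.
3. Set $c=\lfloor C/Q\rfloor$ and $Y_0=\mathrm{Greedy}(F_R,\,Bc)$.
4. For each class $g$ and each $\ell=1,\dots,L$, set $Y_{g\ell}=\mathrm{Greedy}(F^g_{R^{\ell+1}},\,c)$.
5. Return $X=Y_0\cup\bigcup_{g,\ell}Y_{g\ell}$.

The shared part $Y_0$ serves all classes whose length is at most $R^2$. The slice $Y_{g\ell}$ serves class $g$ when its length lies in $(R^{\ell+1},R^{\ell+2}]$.

**Theorem 2** (Guarantee for $D$ Classes)**.** *Let $9\le N\le C$. Algorithm 2 runs in polynomial time and returns a placement with*

$$\operatorname{loss}(X)\le DL+2\sqrt{DLR}+4R,\qquad R=\lceil N^{1/(L+2)}\rceil.$$

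*Proof.* See Appendix B. □

## IV. Tightness Results

All our lower bounds use one cache, so we identify a placement with a set $S$ of at most $C$ contents.

A *cluster system* is a finite family of disjoint sets of contents, with at least $C$ contents in total. Each cluster $W$ has a weight $w_W>0$ and belongs to a user $i(W)$. Define

$$V_\nu(S)=\sum_Ww_W\min\{\nu_{i(W)},\,|S\cap W|\}.$$

**Lemma 7.** *For every cluster system and every $\eta>0$, there are a single-cache instance and a constant $\lambda>0$ such that $|\lambda F_\nu(S)-V_\nu(S)|\le\eta$ for all $\nu$ and all $|S|\le C$. All users of this instance share one symmetric utility matrix.*

*Proof.* Let $\bar w=\sum_Ww_W$, $0<u\le1/C$ and $Z=\lceil u^{-2}\rceil$. For each $W$, add $Z$ new contents, each requested by $i(W)$ with weight $w_W/(\bar wZ)$. There are no other requests. Give these contents utility $u$ to and from every member of $W$. All other off-diagonal utilities are zero.

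The requests with a direct hit have total weight at most $C/Z\le Cu^2$. Every other request attached to $W$ has hit probability $1-(1-u)^t$, where $t=\min\{\nu_{i(W)},|S\cap W|\}\le C$. This differs from $ut$ by at most $C^2u^2$. Hence

$$|F_\nu(S)-uV_\nu(S)/\bar w|\le2C^2u^2.$$

Take $\lambda=\bar w/u$ and $u$ small enough. □

It thus suffices to prove lower bounds for $V_\nu$. We first consider optimizing for one guessed length $j$. This includes the objective of [1], where $j=N$, and that of [2], where $j=C$.

**Theorem 3** (Loss of a Single Guess)**.** *For every integer $j\ge1$ and every $\varepsilon>0$, there is an instance with one user and one cache in which every maximizer of $F_j$ has loss at least $\max\{j,N/j\}-\varepsilon\ge\sqrt N-\varepsilon$.*

*Proof.* Let $C$ be a common multiple of $j$ and $N$, and let $\gamma>0$ be small. For a fixed cluster system, $V_j$ takes finitely many values. So if $\eta$ in Lemma 7 is small enough, every maximizer of $F_j$ also maximizes $V_j$.

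First take $C/j$ clusters of size $j$ and weight $1+\gamma$, and $C$ singletons of weight $1$. The maximizer of $V_j$ stores the former. At length $1$ it has value $(1+\gamma)C/j$, while the singletons have value $C$.

For $j<N$, take instead $C/N$ clusters of size $N$ and weight $1$, and $C$ singletons of weight $\gamma$. A maximizer of $V_j$ stores exactly $j$ contents of each large cluster. At length $N$ it has value at most $jC/N+\gamma C$, while the large clusters have value $C$. Letting $\gamma\to0$ gives both bounds. □

The next bounds apply to every placement.

**Theorem 4** (Lower Bounds)**.**

*(a) $\rho(N,D)\ge\frac12\min\{D,\sqrt N\}$.*

*(b) Let $L\ge1$ be an integer, $R=\lfloor N^{1/(L+1)}\rfloor$ and $\kappa=\sqrt{R/(DL)}$. If $\kappa>1$, then*

$$\rho(N,D)\ge DL\,\frac{\kappa-1}{\kappa+2}.$$

*Both bounds also hold for random placements, with $F_\nu(X)$ replaced by its expectation.*

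*Proof.* For (a), let $C$ be a multiple of $N$ and take $D'=\min\{D,\lceil\sqrt N\rceil\}$ users in distinct classes. Each owns $C/N$ clusters of size $N$ and weight $1/C$. Let $s_g$ be the fraction of the cache spent on the clusters of user $g$.

Consider the profile in which $g$ has length $N$ and all others have length $1$. Its optimum is at least $1$, while $V_\nu(S)\le s_g+(D'-1)/N$. Averaged over these $D'$ profiles, the fraction of the optimum achieved by any $S$ is at most

$$\frac1{D'}+\frac{D'-1}{N}\le\frac{2}{\min\{D,\sqrt N\}}.$$

This bound survives taking expectations over $S$, and some profile does no better than the average. Part (b) is proved in Appendix C. □

**Corollary 5** (Price of Unknown List Lengths)**.** *Assume $9\le N\le C$. If $D\ge\sqrt N$, then*

$$\tfrac12\sqrt N\le\rho(N,D)\le\tfrac12\sqrt N+3.$$

*As $N\to\infty$, with $D=D(N)\geq1$, the following hold.*

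*(i) If $D=N^{o(1)}$, then $\rho(N,D)\sim D\ln N/\ln(D\ln N)$.*

*(ii) If $N/D^{L+1}\to\infty$ and $N/D^{L+2}\to0$ for a fixed integer $L\ge1$, then $\rho(N,D)\sim LD$.*

*(iii) Uniformly in $D$,*

$$\rho(N,D)=\Theta\Big(\min\Big\{\sqrt N,\ \frac{D\ln N}{\ln(D\ln N)}\Big\}\Big).$$

*Algorithms 1 and 2 attain these upper bounds in polynomial time, with an additive $\varepsilon$ in the first.*

*Proof.* See Appendix D. □

We close this section with four remarks.

**Efficient computation does not change the leading constant.** The approximation factors $1-1/e$ and $1/2$ of [1] do not appear in Corollary 5. In each regime where we find the leading constant, a polynomial algorithm is asymptotically as good in the worst case as exhaustive search.

**Knowing which users share a length is valuable.** Theorem 4(a) uses only the lengths $1$ and $N$. Thus two possible lengths, assigned to unknown users, already force a loss of $\sqrt N/2$. All $N$ possible lengths force only about $\ln N/\ln\ln N$ if the length is shared.

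**The guarantees cover random patience.** Suppose that $\nu$ is drawn from any distribution over profiles, unknown to the operator. If $\operatorname{loss}(X)\le\alpha$, then

$$\alpha\,\mathbb E F_\nu(X)\ge\mathbb E\,\mathrm{OPT}_\nu\ge\max_{X'}\mathbb E F_\nu(X').$$

**The loss is large only when some substitutes are weak.** Suppose that every nonzero utility is at least $1/N'$, for an integer $9\le N'\le N$. Then either $a_{N'}=0$ or $f_{N'}(S)\ge1-1/e$, so $f_j\le\frac e{e-1}f_{\min\{j,N'\}}$. Theorems 1 and 2 therefore hold with $N'$ in place of $N$, at the cost of a factor $e/(e-1)$. Conversely, take $u=1/N'$ and $Z\to\infty$ in the construction of Lemma 7. For $t\le N'$ we have $(1-1/e)ut\le1-(1-u)^t\le ut$, so Theorem 4 holds for $N'$ up to the same factor.

## V. Conclusion

We have determined the order of the worst-case loss from filling caches before the recommendation list lengths are known, for caches that can hold a full list. Weighting position $j$ by $1/j$ is optimal up to an additive constant when users have individual lengths. Slicing the cache does asymptotically better when there are few classes. We have not determined the leading constant at the transitions between steps, where $D<\sqrt N$ and $N=\Theta(D^r)$ for an integer $r\ge2$. The exact values for small $N$ and the loss on real catalogues also remain open.

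## Appendix A: Proof of Lemma 5

Since $N\ge9$, we have $\beta\ge5/2$. For $x=0,\dots,J$, let

$$\Gamma(x)=\Big(1-\frac\beta{x+1}+\frac\beta{J+1}\Big)^+.$$

This function is nondecreasing, with $\Gamma(0)=0$ and $\Gamma(J)=1$. The weights $\theta_j=\Gamma(j)-\Gamma(j-1)$ therefore sum to $1$, and $0\le\theta_j\le\beta/(j(j+1))$. Averaging (1) with these weights and using (3) gives

$$f_J(T)\le\sum_{j=1}^J\theta_j\big[f_j(S)+(J-j)d_j\big]+\beta\sum_{n\in T}h(n\mid S).$$

It remains to prove that

$$\beta d_1+\sum_{j=1}^J\theta_j\big[d_1+\dots+d_j+(J-j)d_j\big]\le(\beta+2)(d_1+\dots+d_J).\tag{5}$$

Both sides are linear in $(d_1,\dots,d_J)$. This vector is nonnegative and nonincreasing, so it is a nonnegative combination of vectors consisting of $x$ ones followed by zeros, with $1\le x\le J$. For such a vector, the bracket equals $J$ if $j\le x$ and $x$ if $j>x$. Thus (5) reduces to

$$(J-x)\,\Gamma(x)\le(\beta+1)x-\beta.\tag{6}$$

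*(Case 1) $x=1$.* From $\beta\ge5/2$ we get

$$(J-1)\Gamma(1)\le\frac{(J-1)(9-J)^+}{4(J+1)}\le1,$$

because $4(J+1)-(J-1)(9-J)=(J-3)^2+4>0$.

*(Case 2) $x\ge2$.* Put $t=x+1\ge3$ and $z=J+1\in[t,N+1]$. The left side of (6) is at most $z\Gamma(x)=(z+\beta-\beta z/t)^+$, and the right side is positive. So it suffices to show that

$$z+3\beta+1\le(\beta+1)t+\beta z/t.\tag{7}$$

Both sides are affine in $z$, so we check the two endpoints. At $z=t$, (7) reads $2\beta+1\le\beta t$, which holds.

At $z=N+1$, write $s=\sqrt N\ge3$. The left side is $s^2+\frac32s+5$. By the inequality of arithmetic and geometric means, the square of the right side is at least

$$4\beta(\beta+1)z=(s+2)(s+4)(s^2+1).$$

Finally,

$$(s+2)(s+4)(s^2+1)-\big(s^2+\tfrac32s+5\big)^2=3s^3-\tfrac{13}4s^2-9s-17>0,$$

since $3s^3\ge9s^2\ge\frac{13}4s^2+9s+\frac{99}4$ for $s\ge3$. □

## Appendix B: Proof of Theorem 2

Note that $R\ge2$. If $C<Q^2$, then $\sqrt N<Q$. Theorem 1 bounds the loss by $Q/2+4\le(A+\sqrt{AR}+9)/2$, which is below the claimed bound.

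Assume now that $C\ge Q^2$. Then $c\ge Q$, so $C/c<Q(c+1)/c\le Q+1$. The algorithm makes at most $A+1\le C$ greedy calls and stores at most $(A+B)c\le C$ contents per cache.

Fix a profile $\nu$ and an optimal placement $X^*$ for it. Write $\nu_g$ for the length of class $g$. Summing (2) over the requests of that class and using Lemma 3, we obtain, for every $j$ and every placement $Y$,

$$F^g_{\nu_g}(X^*)\le\max\{1,\nu_g/j\}\,F^g_j(Y)+\sum_{v\in X^*}F^g_j(v\mid Y).\tag{8}$$

*(Case 1) $\nu_g>R^2$.* Since $\nu_g\le N\le R^{L+2}$, there is an $\ell\in\{1,\dots,L\}$ such that $j=R^{\ell+1}$ satisfies $j<\nu_g\le Rj$. By (8) and Lemma 6,

$$F^g_{\nu_g}(X^*)\le(R+Q+1)F^g_j(Y_{g\ell})\le(R+Q+1)F^g_{\nu_g}(X).$$

*(Case 2) $\nu_g\le R^2$.* Here $\max\{1,\nu_g/R\}F^g_R\le RF^g_{\nu_g}$. For $\nu_g\le R$ this follows from $F^g_R\le RF^g_1$, and for $\nu_g>R$ from $F^g_R\le F^g_{\nu_g}$. So (8), with $j=R$ and $Y=Y_0$, gives

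$$F^g_{\nu_g}(X^*)\le RF^g_{\nu_g}(X)+\sum_{v\in X^*}F^g_R(v\mid Y_0).$$

By Lemma 6, the last terms, summed over all classes in Case 2, are at most

$$\sum_{v\in X^*}F_R(v\mid Y_0)\le\frac{Q+1}{B}F_R(Y_0)\le\frac{R(Q+1)}{B}F_\nu(X).$$

Summing over all classes in both cases,

$$\frac{\mathrm{OPT}_\nu}{F_\nu(X)}\le R+Q+1+\frac{R(Q+1)}B=A+B+\frac{RA}B+2R+\frac RB+1.$$

Since $\sqrt{AR}\le B\le\sqrt{AR}+1$, this is at most $A+2\sqrt{AR}+3R+2\le A+2\sqrt{AR}+4R$. □

## Appendix C: Proof of Theorem 4(b)

Let $A=DL$, so that $R=\kappa^2A>D$. Let $C\ge N$ be a multiple of $R^{L+1}$, and take $D$ users in distinct classes. For each level $t=1,\dots,L$, each user owns $C/R^{t+1}$ clusters of size $R^{t+1}$ and weight $\kappa^t/C$.

Let $s_{gt}$ be the fraction of the cache that $S$ spends on level $t$ of user $g$. Then $\sum_{g,t}s_{gt}\le1$ and

$$V_\nu(S)\le\sum_{g,t}\kappa^t\min\{s_{gt},\ \nu_g/R^{t+1}\}.$$

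For each of the $A$ pairs $(g,\ell)$, consider the profile in which user $g$ has length $R^{\ell+1}\le N$ and all others have length $1$. Storing all of level $\ell$ of user $g$ gives value $\kappa^\ell$. So the fraction of the optimum achieved by $S$ is at most

$$\sum_{t\le\ell}\kappa^{t-\ell}s_{gt}+\sum_{t>\ell}\Big(\frac\kappa R\Big)^{t-\ell}+\frac{D-1}{\kappa^\ell R}\sum_{t=1}^L\Big(\frac\kappa R\Big)^t.\tag{9}$$

We have

$$\sum_{t\ge1}\Big(\frac\kappa R\Big)^t=\frac1{\kappa A-1}\le\frac1{A(\kappa-1)}.$$

Since $D<R$, each of the last two terms of (9) is at most $1/(A(\kappa-1))$. The average of the first term over the $A$ profiles is at most

$$\frac1A\sum_{g,t}s_{gt}\sum_{\ell\ge t}\kappa^{t-\ell}\le\frac{\kappa}{A(\kappa-1)}.$$

Hence the average of (9) is at most $(\kappa+2)/(A(\kappa-1))$ for every $S$, and so also in expectation for a random $S$. Some profile does no better than this average. Lemma 7, with $\eta\to0$, completes the proof. □

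## Appendix D: Proof of Corollary 5

The bounds for $D\ge\sqrt N$ follow from Theorem 4(a) and from Theorem 1 with $\varepsilon\to0$.

For (ii), the value of $R$ in Theorem 2 is $o(D)$, and $\kappa\to\infty$ in Theorem 4(b). Both bounds are therefore $(1+o(1))LD$.

For the other parts, put $y=D\ln N$ and $\Lambda=\ln N/\ln y$. Then $y\to\infty$, $N=y^\Lambda$ and $D\Lambda=y/\ln y$.

For (i), we have $\Lambda\to\infty$. Fix $\eta\in(0,1)$. In Theorem 2, take $L=\lceil(1+\eta)\Lambda\rceil$. Then $R\le y^{1/(1+\eta)}+1=o(D\Lambda)$, so $\rho\le(1+\eta+o(1))D\Lambda$. In Theorem 4(b), take $L=\lfloor(1-\eta)\Lambda\rfloor-1$. Then $R\ge y^{1/(1-\eta)}-1$ and $DL\le y$, so $\kappa\to\infty$ and $\rho\ge(1-\eta-o(1))D\Lambda$. Now let $\eta\to0$.

For the upper bound in (iii), Theorem 1 gives $O(\sqrt N)$. If $D>\sqrt N$, then $D\Lambda\ge\sqrt N$ and this suffices. If $D\le\sqrt N$, then $\Lambda\ge1$. Theorem 2 with $L=\lceil2\Lambda\rceil$ has $R\le\sqrt y+1$ and gives $O(D\Lambda)$.

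For the lower bound in (iii), Theorem 4(a) suffices if $\Lambda<4$. Otherwise take $L=\lfloor\Lambda/2\rfloor-1\ge\Lambda/6$ in Theorem 4(b). Then $R\ge y^2-1$ and $DL\le y$, so $\kappa\to\infty$ and $\rho=\Omega(D\Lambda)$.

To attain the upper bounds, evaluate the guarantee of Theorem 1 and those of Theorem 2 for $L=1,\dots,N$, and run the algorithm with the smallest one. □
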